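# Brittleness and the approximation of symmetric submodular functions by networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor O(log n), how well any normalized symmetric submodular function on n elements can be approximated by the cut function of a weighted graph on those elements. The answer is a simple parameter which is largest exactly for the brittle functions of Cunningham's decomposition theory, and the approximating graph can be taken to be a mixture of trees. One additional inequality on four-part partitions guarantees a factor O(log n). A class closed under quotients admits a factor $O(n^{1-\eta})$, for some $\eta>0$, if and only if it excludes the nearly brittle functions of some size. Applications concern ferromagnetic Ising models with hidden spins, linear inequalities for terminal cut functions, and the number of near-minimum cuts. The approximation theorems assert existence; polynomially many evaluations do not suffice to construct the graph.

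## 1. Introduction

Let $E$ be a set of $n\ge2$ elements, and write $\bar A$ for $E\setminus A$. A *connectivity function* is a real function $c$ on the subsets of $E$ such that

$$c(\emptyset)=0,\qquad c(A)=c(\bar A),\qquad c(A)+c(B)\ge c(A\cap B)+c(A\cup B).$$

Every submodular $f$ with $f(\emptyset)=0$ gives one, namely $f(A)+f(\bar A)-f(E)$ [8, Proposition 4]. Connectivity functions are non-negative. Submodularity, applied to $A\setminus B,\ B\setminus A$ and then to $A,\bar B$, gives

$$c(A\triangle B)\le c(A\setminus B)+c(B\setminus A)\le c(A)+c(B).\tag{1}$$

A set is *non-trivial* if it is neither $\emptyset$ nor $E$. We shall refer to four examples. In a graph with non-negative edge weights, $w(S)$ denotes the total weight of the edges having exactly one end in $S$.

**Example 1.** *(Network functions.)* The graph has vertex set $E$, and $c(A)=w(A)$.

**Example 2.** *(Terminal cut functions.)* The graph has a finite vertex set $V\supseteq E$, and $c(A)=\min\{w(S):S\cap E=A\}$. The vertices outside $E$ are *hidden*.

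**Example 3.** *(Ising functions.)* For a graph as in Example 2, put $Z(A)=\sum(e^{-w(S)}:S\cap E=A)$ and $c(A)=\ln Z(\emptyset)-\ln Z(A)$. This is the effective energy of the visible spins of a zero-field ferromagnet after the hidden spins are summed out. Submodularity is verified in Section 3.

**Example 4.** *(Brittle functions.)* Let $b$ be 1 on non-trivial sets and 0 on $\emptyset$ and $E$. We call its positive multiples *brittle*. For $n\ge4$ this agrees with the terminology of [8].

Fujishige [13] and Cunningham [8] decompose a connectivity function along its minimum cuts. Cunningham shows that a highly decomposable piece with at least five elements is a non-negative combination of $b$ and the network function of a polygon. For networks only the polygon occurs. Thus, among these pieces, $b$ is what separates general connectivity functions from networks. We show that it has the same role when *all* cuts are to be represented approximately.

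The rest of this section introduces two parameters. Section 2 states the main theorems, Section 3 applies them, and Section 4 compares them with earlier work. The proofs are in Section 5, and Section 6 considers computation.

From now on $c$ is a connectivity function which is not identically zero. Its *distortion* $D(c)$ is the least $D$ for which some network function $g$ on $E$ satisfies $c\le g\le Dc$. For a partition $P$ of $E$ into non-empty blocks, put

$$\sigma(P)=\sum_{X\in P}c(X),\qquad \tau(P)=\max\{c(A):A\text{ is a union of blocks of }P\}.$$

The *brittleness* $\beta(c)$ is the least $\beta$ such that $\sigma(P)\le\beta\,\tau(P)$ for every $P$.

**Proposition 5.** *We have $2\le\beta(c)\le n$, and $\beta(c)=n$ if and only if $c$ is brittle. Moreover, $D(c)\ge\beta(c)/4$.*

**Proof.** The first two bounds are clear, as is $\beta(b)=n$. If $\beta(c)=n$, every singleton attains the maximum of $c$. Then $c(\{u,v\})\le c(\{u\})$ for all $u,v$, so by submodularity $c$ is non-increasing on non-empty sets. Complements of singletons also attain the maximum, so $c$ is brittle.

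Now let $c\le g\le Dc$, and let $t$ be the weight of the edges of $g$ joining different blocks of $P$. Then $\sigma(P)\le2t$. A uniformly random union of blocks has expected $g$-value $t/2$, so $t/2\le D\tau(P)$. ∎

## 2. Approximation theorems

Let $T$ be a tree with vertex set $E$. Deleting an edge $j$ divides $E$ into two sets $E_j$ and $\bar E_j$. Give $j$ the weight $c(E_j)$, and denote the resulting network function by $c_T$. The Gomory–Hu tree is weighted in this way.

We always have $c\le c_T$. To see this for a non-trivial set $A$, root $T$ outside $A$ and take each $E_j$ to be the side avoiding the root. Then $A$ is the symmetric difference of the sets $E_j$ for which $j$ has exactly one end in $A$, and (1) applies.

A *tree mixture* for $c$ is a convex combination of the functions $c_T$. Our first theorem says that the easy lower bound of Proposition 5 is always nearly attained.

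**Theorem 6.** *Every connectivity function $c$ on $n\ge2$ elements has a tree mixture $g$ with*

$$c\le g\le 5000\,\beta(c)\ln n\cdot c.$$

*Consequently $\beta(c)/4\le D(c)\le5000\,\beta(c)\ln n$.*

For tree mixtures the logarithm is necessary, even when $\beta\le4$.

**Proposition 7.** *If $c$ is the network function of the hypercube on $n$ vertices with unit weights, and a tree mixture satisfies $g\le\alpha c$, then $\alpha=\Omega(\log n)$.*

To use Theorem 6 we need to know what makes $\beta$ large. The *quotient* of $c$ by a partition is its restriction to unions of blocks, regarded as a connectivity function on the set of blocks. Although $\beta$ involves quotients of all sizes, it can be controlled by those of one fixed size.

**Theorem 8.** *Let $m\ge2$ and $0<\delta\le1$. Suppose that for every partition $\{A,B_1,\dots,B_m\}$ of $E$ there is an $i$ with*

$$c(A\cup B_i)-c(B_i)\ge\delta\,c(A).$$

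*Then $\beta(c)\le m^2/\delta$, and so $D(c)=O((m^2/\delta)\log n)$.*

When the hypothesis fails completely at some partition, a brittle summand accounts for all of $c(A)$.

**Proposition 9.** *Let $\{A,B_1,\dots,B_m\}$ be a partition with $m\ge3$ and $c(A\cup B_i)\le c(B_i)$ for all $i$. Then the quotient is the sum of $c(A)\,b$ and a connectivity function which vanishes on $A$.*

Call $c$ *monogamous* if, whenever $X_1,\dots,X_4$ are disjoint sets with union $E$,

$$c(X_1\cup X_4)+c(X_2\cup X_4)+c(X_3\cup X_4)\ge c(X_1)+c(X_2)+c(X_3)+c(X_4).\tag{M}$$

Network functions satisfy (M) with equality, while for $b$ and four non-empty sets it reads $3\ge4$. With $A=X_4$, (M) says that the three differences $c(A\cup X_i)-c(X_i)$ sum to at least $c(A)$. Hence Theorem 8 applies with $m=3$ and $\delta=1/3$.

**Theorem 10.** *Every monogamous connectivity function $c$ has $\beta(c)\le27$, and has a tree mixture $g$ with $c\le g\le O(\log n)\,c$.*

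We can also exclude brittle functions as quotients, rather than as summands. Call a connectivity function *$\varepsilon$-brittle* if its values on non-trivial sets lie in $[t,(1+\varepsilon)t]$ for some $t>0$.

**Theorem 11.** *For every $m\ge4$ and $\varepsilon>0$ there are $K,\eta>0$ with the following property. If $c$ has no $\varepsilon$-brittle quotient with $m$ blocks, then $D(c)\le Kn^{1-\eta}$.*

An $\varepsilon$-brittle function on $n$ elements has distortion at least $n/(4+4\varepsilon)$, by Proposition 5. We therefore have a dichotomy.

**Corollary 12.** *A class of connectivity functions closed under quotients satisfies exactly one of the following.*

(i) *It contains an $\varepsilon$-brittle function on $n$ elements for every $n\ge4$ and $\varepsilon>0$. The supremum of $D$ over its $n$-element members is then at least $n/4$.*

(ii) *For some $\eta>0$, its $n$-element members have distortion $O(n^{1-\eta})$.*

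The power in (ii) cannot be replaced by a logarithm. For $0<p<1$, the function $\min(|A|,|\bar A|)^p$ has brittleness at least $n^{1-p}$. Yet it has no $\varepsilon$-brittle quotient with four blocks when $1+\varepsilon<2^p$, as one sees by comparing the smallest block with a union of two blocks.

## 3. Applications

We first show that Theorem 10 covers Examples 2 and 3. The change of variables below is the one used by Ellis and Monroe [10] to prove the GHS inequality.

**Proposition 13.** *Ising functions and terminal cut functions are monogamous connectivity functions.*

**Proof.** An Ising function is symmetric and vanishes on $\emptyset$. Represent $S$ by spins equal to $-1$ on $S$ and $+1$ elsewhere. Up to a constant depending only on $r$ and the graph, a product $Z(A_1)\cdots Z(A_r)$ equals

$$\sum\exp\Big(\tfrac12\sum_{uv}w_{uv}\langle s_u,s_v\rangle\Big).\tag{2}$$

Here the outer sum runs over $s_v\in\{\pm1\}^r$ for hidden $v$. For $v\in E$, the $i$th entry of $s_v$ is $-1$ exactly when $v\in A_i$.

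Call an orthonormal basis of $\mathbb R^r$ *positive* if every monomial in the corresponding coordinates has non-negative sum over $\{\pm1\}^r$. For such a basis, expanding the exponential shows that (2) is a power series with non-negative coefficients in the coordinates of the vectors $s_v$, $v\in E$. So if these coordinates are all non-negative, negating some of the vectors cannot increase (2).

For $r=2$ use $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$. The spin vectors get coordinates $\pm\sqrt2e_i$, so this basis is positive. Let $A,B$ be disjoint. Start from $Z(\emptyset)Z(A\cup B)$ and negate the vectors on $A$. We obtain $Z(A)Z(B)\le Z(\emptyset)Z(A\cup B)$, that is,

$$c(A\cup B)\le c(A)+c(B).\tag{3}$$

For $r=4$ use the vectors $y_i/2$, where $y_i$ has $-1$ in position $i$ and $+1$ elsewhere. The spin vectors with an odd number of minus signs get coordinates $\pm2e_i$. The coordinate vectors of the other eight form the group $\{t\in\{\pm1\}^4:t_1t_2t_3t_4=1\}$. A monomial has non-negative sum over each of these two sets, so this basis is positive too.

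In $Z(X_1)\cdots Z(X_4)$ we have $s_v=y_i$ on $X_i$. Negating the vectors on $X_4$ gives

$$Z(X_1\cup X_4)Z(X_2\cup X_4)Z(X_3\cup X_4)Z(\emptyset)\le Z(X_1)Z(X_2)Z(X_3)Z(X_4),$$

which is (M).

For submodularity, take $X_1=A\setminus B$, $X_2=B\setminus A$, $X_3=\overline{A\cup B}$ and $X_4=A\cap B$. By (3), $c(X_3\cup X_4)=c(X_1\cup X_2)\le c(X_1)+c(X_2)$. Then (M) gives $c(A)+c(B)\ge c(A\cup B)+c(A\cap B)$.

Finally, multiply all weights by $t$ and divide the Ising function by $t$. As $t\to\infty$ it converges to the terminal cut function. ∎

**Theorem 14.** *Consider a finite zero-field ferromagnetic Ising model with $n\ge2$ visible spins. There is a pairwise ferromagnetic energy on the visible spins alone which is within a factor $O(\log n)$ of the effective energy at every configuration, both being measured from the all-plus configuration. The factor does not depend on the graph, the couplings, the temperature or the number of hidden spins.*

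This is immediate from Theorem 10 and Proposition 13.

Next we consider linear inequalities. Chen and Tan [7] ask for a system of linear inequalities characterizing terminal cut functions. The same cone is studied in physics as the holographic entropy cone [1]. Submodularity and (M) describe it for $n\le5$, but further inequalities are needed from $n=6$ on [1], [5]. Theorem 10 shows that these two families describe the cone up to a factor $O(\log n)$ for every $n$. In dual form this reads as follows.

**Corollary 15.** *Let $\mu,\nu\ge0$, and suppose that $\sum_A\nu_Ag(A)\le\sum_A\mu_Ag(A)$ for all terminal cut functions $g$ on $E$, or merely for all network functions. Then every monogamous connectivity function satisfies*

$$\sum_A\nu_Ac(A)\le O(\log n)\sum_A\mu_Ac(A).$$

**Proof.** Apply the hypothesis to the function $g$ of Theorem 10. ∎

This is useful when the two basic families are known to hold but no graph is available. For example, Wall [24] derives them for classical covariant holographic entropies under the null curvature condition.

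Lastly, a brittle function has exponentially many minimum cuts, while a connected network has only $n^{O(\alpha)}$ cuts within a factor $\alpha$ of the minimum [16]. Bounded brittleness is enough for a polynomial bound.

**Proposition 16.** *Suppose that the minimum $\bar c$ of $c$ over non-trivial sets is positive. Let $\beta=\beta(c)$ and $\alpha\ge1$. Then at most $n^{O(\alpha\beta\log(\alpha\beta))}$ sets have value at most $\alpha\bar c$.*

## 4. Relation to earlier work

Devanur, Dughmi, Schwartz, Sharma and Singh [9] proved $D(c)\le n-1$ for every connectivity function, using the Gomory–Hu tree. They also proved $D(b)\ge n/4$, and the last part of Proposition 5 is their argument applied to a quotient. These results settle the worst case up to a constant. Theorem 6 estimates the distortion of each individual function, and Corollary 12 shows that their example is essentially the only cause of linear distortion.

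For network functions, the existence of $O(\log n)$ tree mixtures is Räcke's theorem [22]. Englert et al. [11] obtained $O(\log n)$ approximations by trees on the terminals for terminal cut functions. For these functions Moitra [21] proved $D=O(\log n/\log\log n)$, and we do not improve his bound. Those proofs use the edges of a given graph, whereas Theorem 10 assumes only inequalities between values of $c$.

Some terminal cut functions have $D=\Omega(\sqrt{\log n}/\log\log n)$; see Makarychev and Makarychev [19]. So Theorems 6 and 10 need an unbounded factor even when arbitrary networks are allowed. We do not determine its exact order. Nor do we know whether every monogamous function is within a constant factor of a terminal cut function.

For graphs, (M) is a form of the three-way submodular inequality used in the study of near-minimum cuts [3]. For terminal cut functions it appears in [5]. The name comes from Hayden, Headrick and Maloney [15].

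Several ideas in the proofs are borrowed. The minimax step is Räcke's, and the use of hierarchical partitions of a metric follows [2] and [12]. Sampling by parity is as in [17]. Inequality (5) below was suggested by work of Chekuri, Ueltzen and Vondrák [6] on bounding the maximum of a connectivity function through a separating family. Theorem 11 is modelled on the Maurey–Pisier theorem [20], with $b$ in the role of $\ell_\infty$.

## 5. Proofs

The main task is Theorem 6. When a graph is cut in two, each piece keeps its own edges, and these edge sets are disjoint. We begin with a substitute for this fact.

For disjoint $U,V,Y\subseteq E$ put

$$I(U;V\mid Y)=c(Y\cup U)+c(Y\cup V)-c(Y\cup U\cup V)-c(Y).$$

This is non-negative and symmetric in $U,V$. It satisfies the chain rule

$$I(U;V\cup V'\mid Y)=I(U;V\mid Y)+I(U;V'\mid Y\cup V),$$

so it is non-decreasing in $U$ and in $V$.

We use *ordered* partitions of $E$. If $X$ is a block and $Y$ is the union of the earlier blocks, define

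$$h_X(A)=I(X\cap A;X\setminus A\mid Y),\qquad A\subseteq E.$$

This is a connectivity function, possibly zero, which depends only on $A\cap X$. For the partition with one block, $h_E=2c$.

A *division* replaces a block $X$ by two consecutive non-empty blocks $X',X''$, in this order. It leaves the functions of the other blocks unchanged. Its *price* is $h_X(X')$.

**Lemma 17.** *For any division and any $A\subseteq E$,*

$$h_{X'}(A)+h_{X''}(A)\le h_X(A)\le h_{X'}(A)+h_{X''}(A)+2h_X(X').$$

**Proof.** Put $U'=X'\cap A$ and $V'=X'\setminus A$, and define $U'',V''$ likewise. By the chain rule,

$$h_X(A)=I(U';V'\mid Y)+I(U';V''\mid Y\cup V')+I(U'';V'\mid Y\cup U')+I(U'';V''\mid Y\cup X').$$

The first and last terms are $h_{X'}(A)$ and $h_{X''}(A)$. Each middle term is non-negative, and by the chain rule is at most $I(X';X''\mid Y)=h_X(X')$. ∎

Suppose that $P$ is obtained from the one-block partition by divisions. Repeated use of the left inequality gives

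$$\sum_{X\in P}h_X(A)\le2c(A)\quad\text{for all }A.\tag{4}$$

If $A$ is a union of blocks, every $h_X(A)$ with $X\in P$ is zero. Repeated use of the right inequality therefore gives

$$\tau(P)\le\text{the sum of the prices of the divisions.}\tag{5}$$

Now fix positive numbers $\mu_A$, $A\subseteq E$. Put

$$M=\sum_A\mu_Ac(A),\qquad d(u,v)=\sum(\mu_A:A\text{ contains exactly one of }u,v).$$

Then $d$ is a metric on $E$. The *cost* of a division of $X$ is its price times the diameter of $X$. For a block $X$ let $W(X)=\sum_A\mu_Ah_X(A)$.

**Lemma 18.** *A block $X$ with $|X|\ge2$ can be broken into blocks of size at most $\frac{19}{20}|X|$ by divisions of total cost at most $28W(X)$.*

**Proof.** Write $h=h_X$ and $W=W(X)$. All balls are closed, are centred in $X$, and are taken within $X$. Let $\rho$ be the least radius of a ball containing more than half of $X$, and let $z$ be the centre of such a ball. Since $|X|\ge2$, we have $\rho>0$. Let $B(r)$ be the ball of radius $r$ about $z$.

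*First we remove the outer shells.* The extension $\hat h(x)=\int_0^\infty h(\{v:x_v>r\})\,dr$ to non-negative vectors on $X$ is convex and positively homogeneous [18], and hence subadditive. Let $A^*$ be whichever of $X\cap A$ and $X\setminus A$ avoids $z$. On $X$ we have $d(z,\cdot)=\sum_A\mu_A\mathbf 1_{A^*}$. Since $h$ is symmetric, it follows that

$$\int_0^\infty h(B(r))\,dr\le\sum_A\mu_Ah(A^*)=W.$$

For $i\ge0$ choose $B_i=B(r_i)$, where $r_i$ minimizes $h(B(r))$ over $2^i\rho\le r<2^{i+1}\rho$. Then $\sum_i2^i\rho\,h(B_i)\le W$, and $B_i=X$ for large $i$.

Working inwards, divide $B_{i+1}$ into $B_i$ followed by $B_{i+1}\setminus B_i$, whenever the two balls differ. Each ball is preceded by the same elements as $X$ was. By monotonicity of $I$, the price is therefore at most $h(B_i)$. The diameter of $B_{i+1}$ is at most $8\cdot2^i\rho$. These divisions thus cost at most $8W$ in all, and each shell has fewer than $|X|/2$ elements.

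*Next we divide the core $B_0$.* Select each $A\subseteq E$ independently with probability

$$p_A=\tfrac12(1-e^{-2\mu_A/\rho})\le\mu_A/\rho,$$

and let $R$ be the symmetric difference of the selected sets. By (1), $\mathbb E\,h(R)\le W/\rho$. The set $R$ separates $u$ from $v$ exactly when an odd number of selected sets do. This has probability $\frac12(1-e^{-2d(u,v)/\rho})$, which exceeds $2/5$ if $d(u,v)\ge\rho$.

By the choice of $\rho$, every $u\in X$ is at distance at least $\rho$ from at least half of $X$. With $x=|R\cap X|/|X|$, we get $\mathbb E[2x(1-x)]\ge1/5$. Let $q$ be the probability that $1/20\le x\le19/20$. Then $1/10\le q/4+1/20$, so $q\ge1/5$. Some outcome therefore has both $1/20\le x\le19/20$ and $h(R)\le5W/\rho$.

Divide $B_0$ into $B_0\cap R$ and $B_0\setminus R$, unless one of these is empty. In either case the resulting blocks have the required size. The price is at most $h(R)$ and the diameter is at most $4\rho$, so the cost is at most $20W$. ∎

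**Lemma 19.** *There is a tree $T$ on $E$ with $\sum_A\mu_Ac_T(A)\le4480\,\beta(c)M\ln n$.*

**Proof.** Start with the one-block partition. In each round, apply Lemma 18 to every block which is not a singleton. By (4), a round costs at most $28\cdot2M$. After at most $1+20\ln(n/2)\le20\ln n$ rounds, all blocks are singletons. The total cost $\Gamma$ is at most $1120M\ln n$.

For each integer $i$, let $P_i$ be obtained by carrying out only those divisions in which the divided block has diameter greater than $2^i$. This is well defined because diameters do not increase on passing to subsets. Omitting the other divisions changes no price. The blocks of $P_i$ have diameter at most $2^i$, and $P_i$ refines $P_{i+1}$. For small $i$ all blocks are singletons, and for large $i$ there is one block.

For any $t>0$ we have $\sum(2^{i+1}:2^i<t)\le4t$. Hence (5) gives

$$\sum_i2^{i+1}\sigma(P_i)\le\beta(c)\sum_i2^{i+1}\tau(P_i)\le4\beta(c)\Gamma.\tag{6}$$

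Fix a linear order on $E$. For $v\ne\min E$, let $i$ be the largest index for which $v$ is the least element of its block $X_v\in P_i$. Take the parent of $v$ to be the least element of its block in $P_{i+1}$. Parents are smaller than their children, so this defines a rooted tree $T$. The edge from $v$ to its parent has $d$-length at most $2^{i+1}$.

Every element of $X_v$ other than $v$ has its parent in $X_v$. No element outside $X_v$ has its parent there, since a block properly containing $X_v$ has least element smaller than $v$. So deleting the edge from $v$ to its parent cuts off exactly $X_v$. Writing $d(j)$ for the distance between the ends of an edge $j$, we conclude that

$$\sum_A\mu_Ac_T(A)=\sum_{j\in T}c(E_j)\,d(j)\le\sum_i2^{i+1}\sigma(P_i).$$

Now apply (6). ∎

**Proof of Theorem 6.** Put $\alpha=5000\,\beta(c)\ln n$. By Lemma 19,

$$\min_T\sum_A\mu_A\big(c_T(A)-\alpha c(A)\big)\le0$$

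for every positive $\mu$, and by continuity for every $\mu\ge0$. The minimax theorem gives a probability distribution on trees with $\mathbb E\,c_T(A)\le\alpha c(A)$ for all $A$. We already know that $c\le c_T$ for every $T$. ∎

**Proof of Proposition 7.** Let $n=2^q$. Let $\mu$ give weight 1 to each of the $q$ sets $\{v:v_i=1\}$, and weight 0 to all other sets. Then $d$ is Hamming distance and $M=qn/2$. It suffices to show that $\sum_jc(E_j)d(j)=\Omega(q^2n)$ for every tree, when $q$ is large.

Root the tree at a centroid, so that the side $E_j$ avoiding the root has at most $n/2$ elements. The edge-isoperimetric inequality [14] says that $c(E_j)\ge|E_j|\log_2(n/|E_j|)$. Call a vertex *heavy* if its subtree has more than $\sqrt n$ vertices. If more than $n^{3/4}$ vertices are heavy, their parent edges contribute at least $(n^{3/4}-1)\sqrt n$, which is enough.

Otherwise, since a Hamming ball of radius $q/40$ has at most $n^{1/5}$ points, at least $n/2$ vertices are farther than $q/40$ from every heavy vertex. Distribute the term $c(E_j)d(j)$ equally among the elements of $E_j$. Each of these $n/2$ vertices receives at least $(q/2)(q/40)$ from the path to its first heavy ancestor. ∎

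We turn to the bounds on brittleness.

**Proof of Theorem 8.** The required inequality also holds when some $B_i$ is empty, because $\delta\le1$. Fix a partition $P$. Colour its blocks independently and uniformly with $m$ colours, and let $U_i$ be the union of the blocks of colour $i$. For $A\in P$ put

$$t_i(A)=\max\{0,\ c(U_i\cup A)-c(U_i\setminus A)\}.$$

The hypothesis, with $B_i=U_i\setminus A$, gives $\sum_it_i(A)\ge\delta c(A)$. By symmetry of the colours, $\mathbb E\,t_1(A)\ge\delta c(A)/m$. Also $t_1(A)$ is independent of the colour of $A$. Therefore

$$\mathbb E\sum(t_1(A):A\in P,\ A\subseteq U_1)\ge\delta\,\sigma(P)/m^2.$$

Remove from $U_1$, one at a time, its blocks with $t_1(A)>0$. By submodularity, removing $A$ lowers $c$ by at least $t_1(A)$. Since $c\ge0$, the sum above never exceeds $c(U_1)\le\tau(P)$. So $\sigma(P)\le(m^2/\delta)\tau(P)$. ∎

**Proof of Proposition 9.** For $J\subseteq\{1,\dots,m\}$ write $B_J=\bigcup_{i\in J}B_i$. If $J$ is non-empty and proper, submodularity gives $c(A\cup B_J)\le c(B_J)$. Applying this to the complement of $J$ and using symmetry gives equality.

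Let $h$ be the quotient minus $c(A)b$. Then $h$ takes the same value on $B_J$ and $A\cup B_J$ for every $J$; call it $h(J)$. This function of $J$ is symmetric and vanishes on $\emptyset$.

Let $J,K,L$ be a partition of the indices into non-empty sets. Submodularity for $A\cup B_J$ and $A\cup B_K$ gives $h(J)+h(K)\ge h(J\cup K)=h(L)$. Adding the same inequality with $K,L$ exchanged gives $h(J)\ge0$. As $m\ge3$, symmetry shows that $h\ge0$ everywhere.

These facts give the submodular inequality for disjoint pairs, and hence for pairs with disjoint complements. For all other pairs the terms involving $b$ cancel. ∎

For Theorem 11 we need a way to recognize brittle functions by linear conditions. Two sets *cross* if all four regions they determine are non-empty. For a set function $h$ on $\{1,\dots,m\}$, let $\Delta(h)$ be the sum over crossing pairs $X,Y$ of the *slack*

$$h(X)+h(Y)-h(X\cap Y)-h(X\cup Y).$$

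Let $h^+$ and $h^-$ be the largest and smallest values of $h$ on non-trivial sets.

**Lemma 20.** *For $m\ge4$ there is a constant $K_m$ such that $h^+-h^-\le K_m\Delta(h)$ for every connectivity function $h$ on $m$ elements.*

**Proof.** Suppose that $h$ is symmetric and every slack is zero. For a partition into non-empty sets $X_1,\dots,X_4$ we have

$$h(X_1\cup X_2)+h(X_1\cup X_3)=h(X_1)+h(X_4)=h(X_2)+h(X_3).$$

The second equality comes from complementing $X_1\cup X_3$. Permuting the indices shows that $h$ has one value on all four blocks and all unions of two blocks. Hence all singletons have the same value, and every non-trivial set has that value.

On the vector space of symmetric functions vanishing at $\emptyset$, the sum of the absolute values of the slacks is thus a seminorm whose kernel is spanned by $b$. The seminorm $h^+-h^-$ has the same kernel. In finite dimension the two are equivalent. For submodular $h$ the first equals $\Delta(h)$. ∎

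**Proof of Theorem 11.** Fix a partition $P$ with $k\ge2$ blocks. Let $a(p)$ be the expected value of $c$ on a union of blocks chosen independently with probability $p$. Its derivative is the sum of the expected marginal values of the blocks, which is non-increasing by submodularity. So $a$ is concave. As $a(p)=a(1-p)$, it is non-decreasing on $[0,1/2]$.

Let $p\le1/2$. Label the blocks independently, using each of $1,\dots,m-1$ with probability $p/(m-1)$, and $m$ with probability $1-p$. Let $h(J)$ be the value of $c$ on the union of the blocks with labels in $J$.

Either some label is unused, so that $h^-=0$, or $h$ is a quotient of $c$ with $m$ blocks. In both cases $h^-\le h^+/(1+\varepsilon)$. By Lemma 20,

$$h^+\le(1+1/\varepsilon)K_m\Delta(h).\tag{7}$$

For non-empty $J\subseteq\{1,\dots,m-1\}$ we have $\mathbb E\,h(J)=a(p|J|/(m-1))$. Every non-trivial set of labels is such a set or its complement. So the non-trivial values of $\mathbb Eh$ lie between $a(p/(m-1))$ and $a(p)$. Since $\Delta$ is linear, taking expectations in (7) gives

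$$a(p)\le\mathbb E\,h^+\le K'\big(a(p)-a(p/(m-1))\big),$$

where $K'>1$ depends only on $m$ and $\varepsilon$. Hence $a(p/(m-1))\le(m-1)^{-\theta}a(p)$ for some $\theta\in(0,1)$ depending only on $m$ and $\varepsilon$.

Iterating from $p=1/2$ and using monotonicity, we get

$$a(1/k)\le(2m/k)^\theta a(1/2)\le2mk^{-\theta}\tau(P).$$

At $p=1/k$, any given block is the only one chosen with probability at least $1/(ek)$. Thus

$$\sigma(P)\le ek\,a(1/k)\le2em\,k^{1-\theta}\tau(P).$$

It follows that $\beta(c)\le2em\,n^{1-\theta}$. Theorem 6 now gives the result with $\eta=\theta/2$. ∎

**Proof of Proposition 16.** Suppose that the sets of value at most $\alpha\bar c$ shatter $s\ge2$ elements. Then $k=\lceil\log_2s\rceil$ of them, say $A_1,\dots,A_k$, separate these elements pairwise.

Starting from $E$, divide every block that $A_1$ cuts, then every block that $A_2$ cuts, and so on. By (4), the prices at step $i$ total at most $2c(A_i)$. The final partition $P$ has at least $s$ blocks, so (5) gives

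$$s\bar c\le\sigma(P)\le\beta\tau(P)\le2\beta k\alpha\bar c.$$

Hence $s=O(\alpha\beta\log(\alpha\beta))$. By the Sauer–Shelah lemma, a family which shatters no set of more than $s$ elements has at most $(n+1)^s$ members. ∎

## 6. Computing the approximation

The network of Theorem 10 describes all $2^n$ values approximately by $O(n^2)$ numbers. It cannot in general be found efficiently from an evaluation oracle. Svitkina and Fleischer [23] consider, up to scaling, the two functions

$$\min(|A|,|\bar A|)\quad\text{and}\quad\min\big(|A|,\ |\bar A|,\ t+|A\triangle R|,\ t+|A\triangle\bar R|\big),$$

where $R$ is a random half of $E$. They show that polynomially many evaluations cannot distinguish them when $t/\sqrt{n\log n}\to\infty$. These are the terminal cut functions of trees with one and two hidden vertices. So polynomially many evaluations cannot guarantee an approximation within $o(\sqrt{n/\log n})$ at every set, even for monogamous functions.

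Approximation at most sets is possible. Suppose that sets $A$ are drawn independently from an arbitrary unknown distribution, and that we are told their values. Solve the linear program which minimizes $\alpha\ge1$ over non-negative edge weights, subject to

$$c(A)\le w(A)\le\alpha c(A)\quad\text{for every sampled }A.$$

Its optimum is at most $D(c)$.

Represent a sample by the incidence vector of its cut together with the number $c(A)$. For given $w$ and $\alpha$, the two constraints describe an intersection of two half-spaces in dimension $\binom n2+1$. Such intersections have VC-dimension $O(n^2)$. By the sample bound of [4], $O(\varepsilon^{-1}(n^2\log(2/\varepsilon)+\log(1/\gamma)))$ samples ensure that, with probability at least $1-\gamma$, the constraints fail only on sets of total probability at most $\varepsilon$.

Thus every connectivity function can be learned in this sense within a factor $O(\beta(c)\log n)$, by one linear program of polynomial size. For monogamous functions the factor is $O(\log n)$.
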